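\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\made}{made}
\DeclareMathOperator{\used}{used}

\title{Exact Optimal Transport with Small Treewidth\\ in Nearly Linear Work and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

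\begin{document}
\maketitle

\begin{abstract}
Sinkhorn's algorithm is the standard parallel method for optimal transport (OT). For an $n\times n$ cost matrix of treewidth $\tau$, Song and Zhou reduced the work of one iteration to $O(n\tau)$, but accuracy $\epsilon$ still takes $\wt O(\epsilon^{-2})$ consecutive iterations. We show that small treewidth also removes this sequential bottleneck. Given a tree decomposition and polynomially bounded data, our deterministic algorithm computes an \emph{exactly} optimal plan in $n(\tau\log n)^{O(1)}$ work and $(\tau\log n)^{O(1)}$ depth. We also compute the Sinkhorn scaling within these bounds, with polylogarithmic dependence on both the accuracy and the regularization. Both results follow from an algorithm for exact minimum-cost flow on directed graphs of treewidth $\tau$ that is work-efficient and has polylogarithmic depth, up to factors polynomial in $\tau$.
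\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Optimal transport asks for the cheapest coupling of two distributions $r,c$ on $n$ points under a cost matrix $C$. Since the work of Cuturi \cite{c13}, large instances have usually been solved with Sinkhorn's algorithm. A main reason is that each iteration is a matrix-vector product and so runs well in parallel. The drawback is the number of iterations, which is $\wt O(\epsilon^{-2})$ for additive error $\epsilon\|C\|_\infty$ \cite{anr17,dgk18}.

Song and Zhou \cite{sz23} proposed treewidth as a structural assumption for this problem. They write the Sinkhorn kernel as a sparse matrix plus a rank-one matrix, which lowers the work per iteration from $O(n^2)$ to $O(n\tau)$. Their iteration bound is that of \cite{dgk18} and does not use the treewidth.

One can avoid the polynomial dependence on $1/\epsilon$ by treating OT as a minimum-cost flow problem. This problem can now be solved in nearly linear time, on graphs of small treewidth \cite{dly21,dy24} and, by a recent preprint, on all graphs \cite{w26}. These algorithms are sequential. The known parallel algorithms have depth about $\sqrt n$ \cite{ls14,bgjv25}, or they reach polylogarithmic depth with a large polynomial amount of work \cite{os93}. This leaves the following question.
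\begin{center}
{\it Does small treewidth allow an exact answer, nearly linear work\\ and polylogarithmic depth at the same time?}
\end{center}
We prove that it does. Table \ref{tab:history} compares the bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|l|}\hline
{\bf References} & {\bf Method} & {\bf Error} & {\bf Work} & {\bf Depth}\\ \hline
\cite{dgk18} & Sinkhorn & $\epsilon$ & $\epsilon^{-2}n^2$ & $\epsilon^{-2}$\\ \hline
\cite{jst19} & Extragradient & $\epsilon$ & $\epsilon^{-1}n^2$ & $\epsilon^{-1}$\\ \hline
\cite{sz23} & Sinkhorn & $\epsilon$ & $\epsilon^{-2}n\tau$ & $\epsilon^{-2}$\\ \hline
\cite{dly21,dy24,w26} & Barrier methods & exact & $n\tau^{O(1)}$ & sequential\\ \hline
\cite{ls14,bgjv25} & Interior point & exact & $n^{3/2}\tau^{O(1)}$ & $n^{1/2}\tau^{O(1)}$\\ \hline
\cite{os93} & Algebraic matching & exact & $n^{O(1)}$ & $1$\\ \hline
Theorem \ref{thm:ot} & Reserves & exact & $n\tau^{O(1)}$ & $\tau^{O(1)}$\\ \hline
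\end{tabular}
\caption{OT with a cost matrix of treewidth $\tau$, ignoring polylogarithmic factors. The first three rows assume $\|C\|_\infty=1$. The other rows assume polynomially bounded data and are applied to the network of Lemma \ref{lem:network}.}
\label{tab:history}
\end{table}

\subsection{Our Result}

The graph of $C$ has vertex set $[n]$, and it joins $i\ne j$ when $C_{i,j}$ or $C_{j,i}$ is nonzero. We assume that $C$ is given by its nonzero entries, together with a tree decomposition of this graph of width $\tau\ge1$. The entries may have either sign, and $C$ need not be symmetric. This covers the setting of \cite{sz23} (Remark \ref{rem:sz}). All input numbers are integer multiples of $1/M$ and have absolute value at most $M$.

\begin{theorem}[Exact OT]\label{thm:ot}
A deterministic algorithm computes an optimal transport plan, as a list of its nonzero entries, and an optimal dual solution in
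\[
n\cdot(\tau\log(nM))^{O(1)}\ \text{work}\qquad\text{and}\qquad(\tau\log(nM))^{O(1)}\ \text{depth}.
\]
\end{theorem}

We can also compute the scaling to which Sinkhorn's algorithm converges.

\begin{theorem}[Sinkhorn scaling]\label{thm:sinkhorn}
Suppose that $r$ and $c$ are positive, and that the input includes $\gamma>0$ and $\epsilon\in(0,1)$. Let $K_{i,j}=e^{-C_{i,j}/\gamma}$. Within the bounds of Theorem \ref{thm:ot}, a deterministic algorithm computes $u,v\in\R^n$ such that $B=\diag(e^u)K\diag(e^v)$ satisfies
\[
\|B\one_n-r\|_1+\|B^\top\one_n-c\|_1\le\epsilon .
\]
\end{theorem}

Here $\gamma$ and $\epsilon$ may be as small as $1/M$, so the dependence on $1/\gamma$ and $1/\epsilon$ is polylogarithmic. Both theorems come from our main technical result.

\begin{theorem}[Minimum-cost flow]\label{thm:flow}
Let $G$ be a directed graph with $n$ vertices and $m$ arcs, given with a tree decomposition of width $\tau$. Let the capacities, costs and supplies be integers of absolute value at most $M$. A deterministic algorithm computes an integral minimum-cost flow and integral optimal potentials, or reports infeasibility, in
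\[
(n+m)\cdot(\tau\log(nmM))^{O(1)}\ \text{work}\qquad\text{and}\qquad(\tau\log(nmM))^{O(1)}\ \text{depth}.
\]
\end{theorem}

To our knowledge, this combination of work and depth was not known even for graphs of constant treewidth. Theorem \ref{thm:flow} also gives the exact earth mover's distance when the ground cost is the shortest-path distance of a directed or undirected graph of treewidth $\tau$.

The exponents hidden in $O(1)$ are absolute constants. They are large, and we have not tried to reduce them. We do not improve the best sequential running time. For constant $\tau$ the decomposition need not be supplied, since it can be found in linear work and polylogarithmic depth \cite{bh98}.

\subsection{Related Work}

\paragraph{OT and Flow Problems}
Jambulapati, Sidford and Tian \cite{jst19} reduced the depth of approximate OT to $\wt O(1/\epsilon)$. The Newton-type scaling algorithms of \cite{cmtv17,alow17} depend polylogarithmically on the marginal error, but their iteration bounds for the Sinkhorn kernel are polynomial in $1/\gamma$. Sequential minimum-cost flow takes almost-linear time \cite{ckl22,bck23}, and Wice \cite{w26} gives nearly linear expected time. In parallel, van den Brand, Gholizadeh, Jiang and de Vos \cite{bgjv25} obtain $\wt O(m+n^{3/2})$ work and $\wt O(\sqrt n)$ depth. Much smaller depth with almost-linear work is known for $(1+\epsilon)$-approximate flows in \emph{undirected} graphs \cite{akl24,hjl25}. Iterating such an approximation does not give an exact answer, because residual graphs are directed.

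\paragraph{Treewidth Problems}
The closest earlier result is due to Hagerup, Katajainen, Nishimura and Ragde \cite{hknr98}. They compute maximum flows on graphs of constant treewidth with a work-efficient parallel algorithm, by replacing pieces of the graph with equivalent networks of constant size. That size is doubly exponential in $\tau$, and the networks do not preserve costs. Chaudhuri and Zaroliagis \cite{cz98} give work-efficient parallel algorithms for shortest paths. Sequential algorithms with polynomial dependence on the width are known for matching \cite{fls18,ioo18}, linear programming \cite{dly21,gs22} and minimum-cost flow \cite{dy24}. Those for the last two problems follow a central path for polynomially many steps and use the treewidth to make the steps cheap.

\subsection{Technique Overview}

\paragraph{Analysis}
It is enough to find a circulation that costs at most the optimum and exceeds the capacities by a factor of at most $2$. Half of such a circulation in the residual graph closes half of the optimality gap.

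An elimination order of height $D=O(\tau\log n)$ builds every cycle in $D$ stages. Each stage joins a walk from $i$ to $k$ with a walk from $k$ to $j$, along the triples that occur in sparse Cholesky factorization. This is a standard device for shortest paths \cite{cz98,dsw16}. We treat flow from $i$ to $j$ as a \emph{good} that is made by some joins and used by others. The circulation problem becomes a linear program which requires every good to be made at least as often as it is used.

A first-order method solves this program only up to small shortages. To cover them, we precompute a \emph{reserve} for each pair $(i,j)$ and each volume $2^s$. The reserve is a flow of that volume whose cost is at most the optimum and whose congestion is at most $2$. If each reserve were assembled entirely from the reserves below it, the congestion would be multiplied at every level. We instead solve the linear program again all the way down to the arcs, and draw only a tiny fraction of each older reserve. By small treewidth, an arc lies in only $(\tau\log n)^{O(1)}$ reserves. So the repairs add at most $1$ to the congestion, and the bound $2$ holds at every level. The idea of routing the error of a first-order method by a cruder method is familiar from undirected flows \cite{s13}.

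Costs need separate care, because positive and negative costs cancel along a cycle. Each good carries a label that bounds its cost from above. We round labels up on a geometric grid that starts at the cost of a reserve. Replacing a small fraction of the good by that reserve pays for the rounding in full.

\paragraph{Running time}
The reserves also tell us the scale of every variable. If far more than $2^s$ units of a good could be made below the cost of the next larger reserve, that reserve would not be optimal (Lemma \ref{lem:compare}). After normalizing by these scales, the program has width $(\tau\log n)^{O(1)}$. The multiplicative weights method \cite{pst95,ahk12} then solves it in $(\tau\log n)^{O(1)}$ iterations. Programs on disjoint subtrees run side by side, so the total work is nearly linear.

For OT, mass may also move along the zero entries of $C$, and there can be about $n^2$ of these. We represent them exactly by a network of small treewidth. For the Sinkhorn scaling, we replace the dual objective by piecewise linear models on this network, in the spirit of \cite{hs90}. Each model is one flow problem and reduces the error by a constant factor.

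\medskip\noindent{\bf Roadmap.}
Section \ref{sec:pre} fixes notation and collects standard tools. Section \ref{sec:analysis} introduces reserves and proves the iteration bound. Section \ref{sec:time} proves Theorems \ref{thm:flow} and \ref{thm:ot}. Section \ref{sec:sinkhorn} proves Theorem \ref{thm:sinkhorn}.

\section{Preliminary}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and we assume $n,M\ge2$. Work and depth refer to the PRAM model. Throughout, $L$ is a parameter with $L=(\tau\log(nmM))^{O(1)}$. A computation on an input of size $N$ is \emph{fast} if it is deterministic and takes $NL^{O(1)}$ work and $L^{O(1)}$ depth. Sorting, prefix sums, list ranking and Euler tours of trees are fast. All our numbers have $L^{O(1)}$ bits, so the bounds also hold for bit operations.

\subsection{Problem Formulation}

\begin{definition}[OT]
For probability vectors $r,c\in\R^n$, the OT problem minimizes $\langle C,X\rangle$ over $X\in\R_+^{n\times n}$ with $X\one_n=r$ and $X^\top\one_n=c$. Its dual maximizes $\langle r,\alpha\rangle+\langle c,\beta\rangle$ subject to $\alpha_i+\beta_j\le C_{i,j}$ for all $i,j$.
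\end{definition}

\begin{definition}[Minimum-cost flow]
Each arc $e$ has a capacity $\kappa_e$ and a cost $w_e$, and each vertex $i$ has a supply $b_i$. A flow $f$ is feasible if $0\le f\le\kappa$ and the net outflow of every $i$ is $b_i$. We minimize $\cost(f)=\langle w,f\rangle$. A \emph{circulation} has net outflow zero everywhere. The \emph{congestion} of $f$ is $\max_e f_e/\kappa_e$. A feasible $f$ is optimal exactly when there are \emph{potentials} $\pi$ such that every arc $e=(i,j)$ satisfies
\begin{align}\label{eq:slack}
f_e<\kappa_e\ \Rightarrow\ \pi_j-\pi_i\le w_e,\qquad f_e>0\ \Rightarrow\ \pi_j-\pi_i\ge w_e .
\end{align}
Potentials that satisfy Eq.~\eqref{eq:slack} for one optimal flow satisfy it for all of them.
\end{definition}

Parallel arcs are allowed. We discard arcs of capacity zero. We also discard loops, after saturating those of negative cost.

\subsection{Standard tools}

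\begin{lemma}[Multiplicative weights, see \cite{ahk12}]\label{lem:mwu}
Let $T\ge\ln(2N)$ and $\beta=\rho^{-1}\sqrt{\ln(2N)/T}$. Let $a^1,\dots,a^T\in[-\rho,\rho]^N$, and let $y^t$ be the probability vector with $y^t_g\propto\exp(\beta\sum_{t'<t}a_g^{t'})$. Then
\[
\max_g\frac1T\sum_{t=1}^Ta_g^t\le\frac1T\sum_{t=1}^T\langle y^t,a^t\rangle+2\rho\sqrt{\ln(2N)/T}.
\]
\end{lemma}

The next lemma is the flow rounding method of Cohen \cite{c95}.

\begin{lemma}[Flow rounding]\label{lem:round}
Suppose the capacities are integers and $f$ is a feasible circulation whose entries are dyadic with $L^{O(1)}$ bits. Then a feasible integral circulation of cost at most $\cost(f)$ can be computed fast.
\end{lemma}
\begin{proof}
Suppose all entries are multiples of $2^{-p}$, where $p\ge1$. Ignoring directions, the arcs that carry an odd multiple form a subgraph with even degrees. Pair them at each vertex to obtain closed trails, and orient the trails by list ranking. Push $2^{-p}$ around each trail in a direction of nonpositive cost. Every entry stays between its floor and its ceiling and becomes a multiple of $2^{1-p}$. Repeat until $p=0$.
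\end{proof}

\subsection{Treewidth preliminaries}

A tree decomposition of a graph is a tree of vertex sets, called bags. Every edge lies in some bag, and the bags that contain a given vertex form a nonempty subtree. The width is the largest bag size minus one. Arc directions are ignored, and we assume the number of bags is linear in the number of vertices.

\begin{remark}\label{rem:sz}
In \cite{sz23} the cost is $C=AA^\top$. The graph that joins two columns of $A$ when they share a nonzero row has treewidth $\tau$, and every column of $A$ is $\tau$-sparse. The second property does not follow from the first, and we read it as part of their assumption. Replace each column in a bag by the rows in which it is nonzero, and give each zero row a bag of its own. The columns used by one row form a clique, so the bags containing that row form a subtree. If $C_{i,j}\ne0$, then rows $i$ and $j$ share a column. So the graph of $C$ has treewidth less than $\tau(\tau+1)$.
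\end{remark}

\begin{definition}[Elimination forest]
An elimination forest is a rooted forest on the vertices in which the endpoints of every edge are \emph{comparable}, meaning that one is an ancestor of the other. A vertex counts as its own ancestor. The height $D$ of the forest is the largest number of vertices on a root-to-leaf path. We write $\hgt(i)\le D-1$ for the largest distance from $i$ down to a leaf.
\end{definition}

\begin{lemma}\label{lem:forest}
A tree decomposition of width $\tau$ can be converted fast into an elimination forest of height $O(\tau\log n)$. In any elimination forest, a connected set of vertices contains a vertex that is an ancestor of the whole set.
\end{lemma}
\begin{proof}
Choose a centroid bag and arrange its unplaced vertices in a path. Recurse in parallel on the components that remain after this bag is removed, and hang the results below the path. The recursion has $O(\log n)$ levels, and the vertices of any one bag end up pairwise comparable.

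For the second claim, take a vertex $k$ of the set that is closest to a root. An edge that leaves the subtree of $k$ goes to a proper ancestor of $k$, which is not in the set. So the set lies in the subtree of $k$.
\end{proof}

\begin{definition}[Pairs and walks]\label{def:walk}
A \emph{pair} is an ordered pair $P=(i,j)$ of comparable vertices. It is \emph{open} if $i\ne j$ and \emph{closed} if $i=j$. Let $\low(P)$ be its lower endpoint, and let $\hgt(P)=\hgt(\low(P))$. A pair $P'$ is \emph{below} $P$ if $\low(P')$ is a proper descendant of $\low(P)$.

A \emph{split} of $P$ is a proper descendant $k$ of $\low(P)$. Its \emph{parts} are the open pairs $(i,k)$ and $(k,j)$, which are both below $P$. A \emph{$P$-walk} is either an arc from $i$ to $j$, or an $(i,k)$-walk followed by a $(k,j)$-walk for some split $k$.
\end{definition}

\begin{lemma}\label{lem:walk}
The following hold.
\begin{enumerate}
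\item A $P$-walk has at most $2^{\hgt(P)}$ arcs, counted with multiplicity.
\item Each arc occurs in the walks of at most $D^2$ pairs.
\item Let $P=(i,j)$. A simple path from $i$ to $j$ (a simple cycle if $i=j$) whose inner vertices are proper descendants of $\low(P)$ is a $P$-walk. In particular, every simple cycle is a walk of a closed pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by induction. Induction also shows that every arc of a $P$-walk has its lower endpoint in the subtree of $\low(P)$. So both endpoints of $P$ are ancestors of that lower endpoint, which gives Part 2.

For Part 3, a path with no inner vertex is an arc. Otherwise, by Lemma \ref{lem:forest}, some inner vertex $k$ is an ancestor of all inner vertices. Split at $k$ and apply induction to the two halves. For an arbitrary simple cycle, let $i$ be its vertex that is an ancestor of all the others.
\end{proof}

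\section{Reserve Analysis}\label{sec:analysis}

Section \ref{sec:defs} defines reserves, goods and schedules, and Section \ref{sec:count} counts the goods. Sections \ref{sec:realize} and \ref{sec:compare} convert between schedules and flows. Section \ref{sec:iter} bounds the number of iterations needed to find a schedule.

\subsection{Definitions}\label{sec:defs}

Fix a graph with an elimination forest of height $D$, integer capacities in $[1,M]$ and integer costs in $[-M,M]$. Put
\[
L:=D+\lceil\log_2(nmM)\rceil+2,\qquad s_{\max}:=\lceil\log_2(mM)\rceil,\qquad S:=\{-D,\dots,s_{\max}\}.
\]
Then $|S|\le L$. Let $\eta$ be the largest power of two that is at most $1/(10L^3)$. For an integer $d\ge0$, let $\wh d$ be the least integer that is at least $d$ and has at most $1+\log_2(1/\eta)$ significant binary digits. Then
\begin{align}\label{eq:grid}
d\le\wh d\le(1+\eta)d .
\end{align}

A \emph{$P$-flow} is a nonnegative combination of $P$-walks. Its \emph{volume} is the sum of the coefficients. Its cost and congestion are those of its vector of arc loads, and this vector is all that the algorithm stores. Its \emph{unit cost} is its cost divided by its volume. Let $\opt_P(t)$ be the least unit cost of a $P$-flow with volume $t$ and congestion at most $1$. If there is no such flow, then $\opt_P(t)=\infty$.

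\begin{definition}[Reserve]\label{def:reserve}
Let $P$ be open and $s\in S$. A reserve $Z_{P,s}$ is a $P$-flow with volume $2^s$, congestion at most $2$, and unit cost at most $\opt_P(2^s)$. We let $\theta_{P,s}$ be its unit cost rounded up to an integer. If $\opt_P(2^s)=\infty$, the reserve may instead be \emph{empty}, and then $\theta_{P,s}=\infty$.
\end{definition}

For every integer $\lambda$, this definition gives
\begin{align}\label{eq:theta}
\opt_P(2^s)\le\lambda\quad\Longrightarrow\quad\theta_{P,s}\le\lambda .
\end{align}

The next definition is by induction on height. The recipes of $P$ depend only on the reserves of pairs below $P$. The goods of $P$ also depend on the reserves of $P$ itself.

\begin{definition}[Recipes and goods]\label{def:goods}
A pair $P=(i,j)$ has two kinds of \emph{recipes}.
\begin{itemize}
\item Each arc $e$ from $i$ to $j$ is a recipe with \emph{label} $\lambda(e)=w_e$.
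\item A split $k$, a good $g_1$ of $(i,k)$ and a good $g_2$ of $(k,j)$ form a recipe $a$. Its \emph{ingredients} are $g_1$ and $g_2$, and its label is $\lambda(a)=\lambda(g_1)+\lambda(g_2)$.
\end{itemize}
Now let $P$ be open. For a recipe $a$ of $P$, take the largest $s\in S$ with $\theta_{P,s}\le\lambda(a)$, and put $d=\lambda(a)-\theta_{P,s}$. The \emph{product} of $a$ is the triple $(P,s,\wh d\,)$.

The \emph{goods} of $P$ are the products of its recipes, together with one \emph{basic} good $(P,s,0)$ for each nonempty reserve. A good $g=(P,s,d')$ has \emph{class} $(P,s)$, \emph{scale} $t_g=2^s$ and label $\lambda(g)=\theta_{P,s}+d'$.
\end{definition}

All labels are integers, and the label of a product is at least the label of its recipe.

\begin{definition}[Tasks and schedules]\label{def:schedule}
There are two kinds of \emph{tasks}.
\begin{itemize}
\item In the task of an open pair $P$, the only \emph{target} is $P$. The \emph{auxiliary} pairs are the open pairs below $P$.
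\item In the \emph{cycle task}, the targets are the closed pairs. All open pairs are auxiliary.
\end{itemize}
A \emph{target flow} is a sum of $P$-flows over the targets $P$. The goods of the task are those of its auxiliary pairs.

A \emph{schedule} assigns an amount $x_a\ge0$ to every recipe of a target or an auxiliary pair. Its \emph{volume} is $\sum x_a$ and its \emph{price} is $\price(x)=\sum\lambda(a)x_a$, where both sums run over the recipes of targets only. For a good $g$ of the task, $\made_g(x)$ is the total amount of the recipes with product $g$, and $\used_g(x)$ is the total amount of the recipes with ingredient $g$. The \emph{shortage} of a class is the sum of $(\used_g(x)-\made_g(x))_+$ over its goods.
\end{definition}

\subsection{Bounded number of goods}\label{sec:count}

\begin{lemma}\label{lem:count}
Every recipe of an open pair has a product. Each class has at most $N_0:=2(2L+1)/\eta=O(L^4)$ goods. Each good is an ingredient of at most $DLN_0$ recipes.
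\end{lemma}
\begin{proof}
Let $\ell_P$ be the least cost of a $P$-walk. A good of class $(P,s)$ has label at least $\theta_{P,s}\ge\ell_P$. Applying this to the ingredients, we see that if $P$ has a recipe $a$, then a $P$-walk exists and $\lambda(a)\ge\ell_P$. By Lemma \ref{lem:walk}, a cheapest $P$-walk with coefficient $2^{-D}$ has congestion at most $1$. So Eq.~\eqref{eq:theta} gives $\theta_{P,-D}\le\ell_P\le\lambda(a)$, and the product exists.

We show by induction that goods of a pair of height $h$ have labels of absolute value at most $4^{h+1}M$. A nonempty reserve has $|\theta_{P,s}|\le2^hM$, and a recipe has $|\lambda(a)|\le2\cdot4^hM$. So the offset $d$ in Definition \ref{def:goods} is at most $3\cdot4^hM$. Rounding adds at most $\eta d$ to the label, which completes the induction. It follows that $\wh d\le4^DM\le2^{2L}$. At most $N_0$ integers in $[0,2^{2L}]$ have the allowed number of significant digits.

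A pair therefore has at most $LN_0$ goods. A recipe that uses $g$ is determined by one more ancestor of the lower endpoint of the pair of $g$, and by one good of the other part.
\end{proof}

\subsection{From schedules to flows}\label{sec:realize}

The next lemma repairs small shortages without raising the cost above the price.

\begin{lemma}\label{lem:realize}
Let $x$ be a schedule with $x_e\le\kappa_e$ for every arc recipe $e$, in which every class $(P,s)$ has shortage at most $5\eta2^s$. Then there is a target flow with the same volume as $x$, cost at most $\price(x)$, and congestion at most $2$. Its arc loads can be computed fast.
\end{lemma}
\begin{proof}
{\bf Removing surplus.} Go through the auxiliary pairs by decreasing height. If $\made_g>\used_g$, lower the amounts of the recipes with product $g$, in a fixed order, until equality holds. This takes one prefix sum per good. The recipes that use $g$ belong to pairs of greater height, so their amounts are already final.

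The volume and the price do not change. At the end, each $z_g:=\used_g-\made_g$ is nonnegative and is at most the original value of $(\used_g-\made_g)_+$. With the new amounts, define
\begin{align}\label{eq:load}
f:=\sum_e x_e\one_e+\sum_{g=(P,s,d)}z_g\,2^{-s}Z_{P,s},
\end{align}
where $\one_e$ is a unit load on $e$, and the sums run over the arc recipes and the goods of the task.

{\bf The vector $f$ is the load of a target flow.} By increasing height, we give each recipe $a$ a flow of volume $x_a$ and cost at most $\lambda(a)x_a$. An arc recipe gets its arc. For a good $g=(P,s,d)$, add the flows of the recipes that make $g$ to $z_g2^{-s}Z_{P,s}$. The sum is a $P$-flow of volume $\used_g$ and cost at most $\lambda(g)\used_g$. Give each recipe that uses $g$ a proportional share of it.

A recipe with ingredients thus receives an $(i,k)$-flow and a $(k,j)$-flow of the same volume. Pair up their walks and concatenate them. Every flow built for an auxiliary pair is passed on in full. So the flows of the target recipes have total load $f$ and total cost at most $\price(x)$.

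{\bf Congestion.} The first sum in Eq.~\eqref{eq:load} has congestion at most $1$. In the second sum, each reserve has total coefficient at most $5\eta$. By Lemma \ref{lem:walk}, an arc occurs in at most $D^2|S|\le L^3$ reserves, and each of them has congestion at most $2$. So $f$ has congestion at most $1+10\eta L^3\le2$.
\end{proof}

\subsection{From flows to schedules}\label{sec:compare}

The converse is the main step. It loses nothing in cost, and it bounds each amount in terms of the known scales $t_g$.

\begin{lemma}\label{lem:compare}
Let $F$ be a target flow of congestion at most $1$. There is a schedule $x$ with the same volume and with $\price(x)\le\cost(F)$ such that
\begin{align}
&x_e\le\kappa_e,\qquad x_a\le4t_g\ \text{ for each ingredient $g$ of $a$},\qquad\made_g(x)\le4t_g, \label{eq:domain}\\
&\used_g(x)-\made_g(x)\le4\eta\,t_g\cdot\one[g\text{ is basic}] \label{eq:balance}
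\end{align}
for all arc recipes $e$, recipes $a$ and goods $g$ of the task.
\end{lemma}
\begin{proof}
{\bf Construction.} For each walk of $F$, fix one way of building it by Definition \ref{def:walk}. Let $y_e$ be the load of $F$ on $e$. Let $y_{P,k}$ be the number of times that split $k$ of $P$ is used, weighted by the coefficients of the walks. For $P=(i,j)$, put
\[
V_P:=\sum_{e\text{ from }i\text{ to }j}y_e+\sum_k y_{P,k}.
\]
This is the weighted number of occurrences of $P$. If $P$ is auxiliary, then $V_P$ also equals the sum of $y_{P',k}$ over all splits that have $P$ as a part.

By increasing height, we define the amounts and, for each auxiliary $P$ with $V_P>0$, a probability distribution $\mu_P$ on its goods. Set $x_e=y_e$. For the recipe $a$ of $P=(i,j)$ with split $k$ and ingredients $g_1,g_2$, set
\[
x_a:=y_{P,k}\,\mu_{(i,k)}(g_1)\,\mu_{(k,j)}(g_2),
\]
which is read as $0$ when $y_{P,k}=0$. The amounts of the recipes of $P$ sum to $V_P$. If $P$ is auxiliary, let $V_{P,s}$ be the sum of $\made_g$ over the class $(P,s)$. For $g$ in this class, define
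\begin{align}\label{eq:mu}
V_P\,\mu_P(g):=(1-\eta)\made_g+\eta V_{P,s}\cdot\one[g\text{ is basic}].
\end{align}
In words, an $\eta$ fraction of each product is replaced by the basic good of its class. By the second description of $V_P$, the right side of Eq.~\eqref{eq:mu} equals $\used_g$ in the finished schedule. Hence
\begin{align}\label{eq:used}
\used_g\le V_{P,s},\qquad\used_g-\made_g\le\eta V_{P,s}\cdot\one[g\text{ is basic}].
\end{align}
These relations are trivial when $V_P=0$.

{\bf Price.} Consider a recipe $a$ of an auxiliary pair, with $\lambda(a)=\theta_{P,s}+d$ as in Definition \ref{def:goods}. By Eq.~\eqref{eq:grid}, its average label after the replacement is
\[
(1-\eta)(\theta_{P,s}+\wh d\,)+\eta\,\theta_{P,s}\le\theta_{P,s}+(1-\eta^2)d\le\lambda(a).
\]
So $\sum_g\lambda(g)\used_g\le\sum_{a\text{ auxiliary}}\lambda(a)x_a$. On the other hand, expanding the label of every recipe gives
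\[
\price(x)+\sum_{a\text{ auxiliary}}\lambda(a)x_a=\cost(F)+\sum_g\lambda(g)\used_g .
\]
Together these give $\price(x)\le\cost(F)$.

{\bf Scales.} We prove by induction on $\hgt(P)$ that
\begin{align}\label{eq:scale}
V_{P,s}\le4\cdot2^s .
\end{align}
Assume $V_{P,s}>0$, and form a schedule for the task of $P$ as follows. Keep the amounts of all open pairs below $P$. Keep the amounts of the recipes of $P$ whose product has class $(P,s)$, and set the other amounts of $P$ to zero.

For each good below $P$, the value of $\made_g$ is unchanged and $\used_g$ has not increased. By Eq.~\eqref{eq:used} and the induction hypothesis, each class $(P',s')$ has shortage at most $4\eta2^{s'}$. So Lemma \ref{lem:realize} gives a $P$-flow with volume $V_{P,s}$, congestion at most $2$, and unit cost at most $\lambda^*$. Here $\lambda^*$ is the largest label of a recipe whose product has class $(P,s)$.

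If $s=s_{\max}$, then $V_{P,s}$ is at most the total load of this flow, which is at most $2mM\le2\cdot2^s$. Now let $s<s_{\max}$ and suppose that Eq.~\eqref{eq:scale} fails. Scaling the flow down to volume $2^{s+1}$ makes its congestion at most $1$. Hence $\opt_P(2^{s+1})\le\lambda^*$, and Eq.~\eqref{eq:theta} gives $\theta_{P,s+1}\le\lambda^*$. This contradicts the choice of $s$ as the largest index with $\theta_{P,s}\le\lambda^*$.

Finally, $x_e=y_e\le\kappa_e$, and $x_a\le\used_g$ for each ingredient $g$ of $a$. So Eqs.~\eqref{eq:used} and \eqref{eq:scale} imply Eqs.~\eqref{eq:domain} and \eqref{eq:balance}.
\end{proof}

\subsection{Iteration complexity bound}\label{sec:iter}

The \emph{size} of the task of $P$ is the number of vertices in the subtree of $\low(P)$, plus the number of arcs whose lower endpoint lies in that subtree. The cycle task has size $n+m$. A split is determined by a vertex and two of its ancestors. So by Lemma \ref{lem:count}, the number of recipes and goods of a task is at most $L^{O(1)}$ times its size.

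\begin{theorem}\label{thm:task}
Consider the cycle task, or the task of an open pair with a prescribed volume $2^s$, where $s\in S$. Call a target flow \emph{admissible} if it has congestion at most $1$ and the prescribed volume, if there is one. Suppose the reserves of the auxiliary pairs are known. There is a fast procedure \textsc{Solve}, with $O(L^{27})$ iterations, that does one of the following.
\begin{itemize}
\item It correctly reports that no admissible flow exists.
\item It returns a target flow with congestion at most $2$ and the prescribed volume, if any, that costs no more than every admissible flow.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf The program.} Let $\mathcal Q$ be the set of schedules that satisfy Eq.~\eqref{eq:domain} and have the prescribed volume, if any. Apart from bounds on single variables, its constraints are on sums over disjoint groups of variables. So we can test whether $\mathcal Q$ is empty, and minimize a linear function over it, by sorting each group and filling it greedily. This is fast. Define
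\[
A_g(x):=\frac{\used_g(x)-\made_g(x)}{t_g}-4\eta\cdot\one[g\text{ is basic}],\qquad
p^*:=\min\{\price(x):x\in\mathcal Q,\ A(x)\le0\},
\]
with $p^*=\infty$ if there is no such $x$. By Lemma \ref{lem:compare}, $p^*$ is at most the cost of every admissible flow. Whenever we discover that $p^*=\infty$, we stop and report that none exists. By Lemma \ref{lem:count}, all $x\in\mathcal Q$ satisfy
\[
|A_g(x)|\le\rho:=4DLN_0+5=O(L^6).
\]
Put $\delta:=\eta/N_0=\Omega(L^{-7})$. It suffices to find $x\in\mathcal Q$ with $\price(x)\le p^*$ and $A_g(x)\le\delta$ for all $g$. Indeed, each class $(P',s')$ then has shortage at most $(4\eta+N_0\delta)2^{s'}=5\eta2^{s'}$, and Lemma \ref{lem:realize} gives the flow. If the task has no goods, one greedy minimization finds such an $x$.

{\bf One iteration.} Let $y$ be a probability vector on the goods. We find $x\in\mathcal Q$ with
\begin{align}\label{eq:oracle}
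\price(x)\le p^*\qquad\text{and}\qquad\langle y,A(x)\rangle\le\delta/2,
\end{align}
or discover that $p^*=\infty$. Compute a dyadic vector $\wt y\ge0$ with $O(L)$ bits per entry and $\|\wt y-y\|_1\le\delta/(4\rho)$. Let $\sigma(x)=\langle\wt y,A(x)\rangle$. The second condition in Eq.~\eqref{eq:oracle} follows from $\sigma(x)\le\delta/4$.

For $\nu\ge0$, let $x(\nu)$ be the greedy minimizer of $\price+\nu\sigma$ over $\mathcal Q$, with ties broken by index. The minimum value is at most $p^*$. The point $x(\nu)$ depends only on the signs and the order of the coefficients. These change only at \emph{critical} values of $\nu$, which are ratios of $O(L)$-bit integers. Choose $\bar\nu=2^{O(L)}$ above all critical values. Then $x(\bar\nu)$ minimizes $\sigma$ over $\mathcal Q$.

If $\sigma(x(0))\le0$, return $x(0)$. If $\sigma(x(\bar\nu))>0$, then $p^*=\infty$. Otherwise, $O(L)$ bisection steps give $\nu_1<\nu_2$ such that
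\[
\sigma(x(\nu_1))>0\ge\sigma(x(\nu_2))
\]
and $[\nu_1,\nu_2]$ contains at most one critical value. Let $\nu$ be that value, or any point of the interval if there is none. By continuity, both $x(\nu_1)$ and $x(\nu_2)$ minimize $\price+\nu\sigma$. Take a convex combination $x$ of them, with a dyadic coefficient of $O(L)$ bits, such that $0\le\sigma(x)\le\delta/4$. Then $\price(x)\le\price(x)+\nu\sigma(x)\le p^*$, so Eq.~\eqref{eq:oracle} holds.

{\bf All iterations.} Let $N$ be the number of goods, so that $\ln(2N)=O(L)$. Let $T$ be the least power of two with $T\ge16\rho^2\delta^{-2}\ln(2N)$. Then $T=O(L^{27})$. In iteration $t$, find $x^t$ for the vector $y^t$ of Lemma \ref{lem:mwu}, and set $a^t=A(x^t)$. The average $x$ of $x^1,\dots,x^T$ lies in $\mathcal Q$ and has price at most $p^*$. Since $A$ is affine, Lemma \ref{lem:mwu} gives $A_g(x)\le\delta/2+\delta/2$ for every $g$. The entries of $x$ are dyadic with $O(L)$ bits.
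\end{proof}

\section{Work and Depth with Small Treewidth}\label{sec:time}

Section \ref{sec:circ} builds the reserves, and Section \ref{sec:exact} derives the exact flow algorithm. Section \ref{sec:implicit} represents the cost matrix by a network, and Section \ref{sec:ot} applies the flow algorithm to it.

\subsection{A circulation of congestion two}\label{sec:circ}

\begin{algorithm}[!ht]
\caption{Minimum-cost circulation with small treewidth}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{RelaxedCirculation}{$G$} \Comment{Lemma \ref{lem:circ}}
\For{$h=0,\dots,D-1$}
\ForAll{open pairs $P$ of height $h$ and all $s\in S$, in parallel}
\State $Z_{P,s}\gets\textsc{Solve}(\text{task of }P,\text{ volume }2^s)$ \Comment{Empty if no flow is returned}
\EndFor
\State List the goods of the open pairs of height $h$
\EndFor
\State \Return $\textsc{Solve}(\text{cycle task})$
\EndProcedure
\Statex
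\Procedure{ExactCirculation}{$G$} \Comment{Theorem \ref{thm:flow}}
\State $f\gets0$
\For{$\lceil\log_2(mM^2)\rceil+1$ rounds}
\State $f'\gets\textsc{RelaxedCirculation}(\text{residual graph of }f)$
\State Round $f'/2$ by Lemma \ref{lem:round} and add the result to $f$
\EndFor
\State \Return $f$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:circ}
\textsc{RelaxedCirculation} is fast. It returns a dyadic circulation of congestion at most $2$ that costs no more than every feasible circulation.
\end{lemma}
\begin{proof}
By induction on $h$ and Theorem \ref{thm:task}, each $Z_{P,s}$ satisfies Definition \ref{def:reserve}. A feasible circulation is a nonnegative combination of simple cycles. By Lemma \ref{lem:walk}, it is an admissible flow of the cycle task. Conversely, every target flow of that task is a circulation. So the last call returns what we claim.

Each vertex is the lower endpoint of at most $2D$ open pairs, and vertices of equal height have disjoint subtrees. So the tasks at one height have total size at most $2DL(n+m)$, and there are $D$ heights. By Eq.~\eqref{eq:load}, the loads gain $O(L)$ bits at each height. They therefore have $O(L^2)$ bits throughout.
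\end{proof}

\subsection{Exact minimum-cost flow}\label{sec:exact}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Compute an elimination forest by Lemma \ref{lem:forest}.

{\bf Removing supplies.} We may assume $\sum_ib_i=0$. Add a vertex above all roots. Give it an arc of capacity $b_i$ and cost $-nM$ to each $i$ with $b_i>0$. Give it an arc of capacity $-b_i$ and cost $0$ from each $i$ with $b_i<0$.

Suppose the original instance is feasible, and consider a feasible circulation that does not saturate all new arcs. Its difference from a saturating circulation contains a simple residual cycle that uses one new arc of each kind in the forward direction. This cycle costs at most $-nM+(n-1)M<0$. So an optimal circulation saturates the new arcs exactly when the original instance is feasible, and it then restricts to an optimal flow. The height has grown by one, and we replace $M$ by $nM$.

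{\bf The optimal circulation.} In \textsc{ExactCirculation}, suppose that $f$ is feasible and integral and exceeds the optimal cost by $\Delta$. Its residual graph has integer capacities and the same elimination forest. The optimal residual circulation costs $-\Delta$. By Lemma \ref{lem:circ}, $f'/2$ is feasible in the residual graph and costs at most $-\Delta/2$. Lemma \ref{lem:round} makes it integral without raising the cost. So each round at least halves $\Delta$. Initially $\Delta\le mM^2$, and $\Delta$ is always an integer. Hence $\Delta=0$ at the end.

{\bf Potentials.} The final residual graph has no negative cycle. Add a vertex $o$ above all roots, with a zero-cost arc to every other vertex. Let $\pi_k$ be the distance from $o$ to $k$. These integers satisfy Eq.~\eqref{eq:slack}, and it remains to compute them.

By increasing height, compute the least cost $\ell_P$ of a $P$-walk for every open pair, directly from Definition \ref{def:walk}. Then set $\pi_o=0$ and, from the top down,
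\[
\pi_k=\min\{\pi_j+\ell_{(j,k)}:\ j\text{ is a proper ancestor of }k\}.
\]
To verify this formula, note that each term is at least the distance to $k$. On a simple shortest path to $k$, let $j$ be the last vertex outside the subtree of $k$. Then $j$ is a proper ancestor of $k$, and the rest of the path is a $(j,k)$-walk by Lemma \ref{lem:walk}. So the term for $j$ is at most the distance. Both passes are fast.
\end{proof}

\subsection{Implicit form of \texorpdfstring{$C$}{C}}\label{sec:implicit}

The representation in \cite{sz23} adds a signed sparse correction to the all-ones matrix. A flow network cannot subtract, so we use a partition instead. For the rest of the paper, $L=\tau\log(nM)$.

\begin{lemma}\label{lem:network}
We can compute fast a partition of $[n]\times[n]$ into rectangles $I_b\times J_b$ with the following properties.
\begin{enumerate}
\item On each rectangle, $C$ has a constant value $C_b$.
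\item Let $\mathcal N$ be the network with a vertex for each row $i$, each column $j$ and each rectangle $b$, and with arcs $i\to b$ for $i\in I_b$ and $b\to j$ for $j\in J_b$. Then $\mathcal N$ has $O(n\tau\log n)$ arcs, and we obtain a tree decomposition of it of width $O(\tau\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an elimination forest of height $D=O(\tau\log n)$ for the graph of $C$, and number the vertices in preorder. The subtree of $i$ is then an interval $[i,\bar\imath\,]$. Each of the at most $2nD$ comparable pairs, including the diagonal ones, becomes a $1\times1$ rectangle.

Every other pair $(i,j)$ has $C_{i,j}=0$ and satisfies exactly one of $\bar\imath<j$ and $\bar\jmath<i$. Halve $[n]$ recursively. For each interval $I$ of this recursion, with left half $I^-$ and right half $I^+$, take the rectangle
\[
\{i:\bar\imath\in I^-\}\times I^+
\]
and its transpose, unless they are empty. Two distinct numbers are separated by the halves of exactly one interval, so we have a partition. Each row and each column lies in $O(\log n)$ of these rectangles.

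For $t\in[n]$, form a bag from the row and column vertices of all ancestors of $t$, and the rectangles of all intervals that contain $t$. Arrange these bags in a path. Each of these vertices occupies an interval of the path. For a rectangle of the displayed form, the arc from row $i$ lies in bag $\bar\imath$, and the arc to column $j$ lies in bag $j$. The transposes are symmetric. Finally, the two neighbors of a comparable-pair rectangle share a bag, and we attach a new bag of size three to it. Every bag has size $O(D+\log n)$.
\end{proof}

\subsection{Work and depth of the OT distance}\label{sec:ot}

\begin{proof}[Proof of Theorem \ref{thm:ot}]
In $\mathcal N$, give row $i$ the supply $Mr_i$ and column $j$ the supply $-Mc_j$. Arcs into $b$ cost $MC_b$, and arcs out of $b$ cost $0$. Every arc has capacity $M+1$, so no arc is ever saturated. There is exactly one path from row $i$ to column $j$, and it costs $MC_{i,j}$. Hence the optimal flow costs $M^2$ times the OT value. Compute it by Theorem \ref{thm:flow}.

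At each rectangle, lay the incoming amounts end to end on an interval, and do the same for the outgoing amounts. Let $MX_{i,j}$ be the length of the overlap between the segments of $i$ and $j$. This takes prefix sums and one merge, and it gives at most $|I_b|+|J_b|$ nonzero entries. The plan $X$ is feasible.

Let $\alpha_i$ be $-1/M$ times the potential of row $i$, and let $\beta_j$ be $1/M$ times the potential of column $j$. Adding Eq.~\eqref{eq:slack} along the path from $i$ to $j$ gives $\alpha_i+\beta_j\le C_{i,j}$, with equality when $X_{i,j}>0$. So $X$ and $(\alpha,\beta)$ are both optimal.
\end{proof}

\section{Sinkhorn Scaling}\label{sec:sinkhorn}

As in \cite{c13,dgk18}, let $B(u,v)=\diag(e^u)K\diag(e^v)$ and
\[
\psi(u,v):=\one_n^\top B(u,v)\one_n-\langle r,u\rangle-\langle c,v\rangle .
\]
Since $K$, $r$ and $c$ are positive, $\psi$ has a minimizer, and there $B$ has marginals $r$ and $c$. Section \ref{sec:pl} shows how to minimize piecewise linear functions of potential differences. Section \ref{sec:model} compares $\psi$ with a function of potential differences on $\mathcal N$. Section \ref{sec:conv} combines the two.

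\subsection{Piecewise linear objectives}\label{sec:pl}

\begin{lemma}\label{lem:pl}
Consider a directed graph with a tree decomposition of width $L^{O(1)}$. For each arc $e$, let $\varphi_e$ be convex and piecewise linear on a bounded closed interval containing $0$, and infinite elsewhere. Suppose it has $O(L)$ pieces, whose endpoints and slopes are dyadic with $O(L)$ bits. Then we can compute fast a minimizer of $\sum_{e=(i,j)}\varphi_e(\pi_j-\pi_i)$ that lies on the dyadic grid of the endpoints.
\end{lemma}
\begin{proof}
Up to a constant, the objective is a sum of terms $\kappa\cdot(\pi_j-\pi_i-w)_+$, where $\kappa\in(0,\infty]$ and $(i,j)$ is an arc or its reverse. Replace each term by an arc from $i$ to $j$ with capacity $\kappa$ and cost $w$. For any feasible circulation $f$, the sum of the terms is at least $-\cost(f)$, with equality under Eq.~\eqref{eq:slack}. So the potentials of an optimal circulation minimize the objective.

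Infinite capacities come from the ends of the intervals. Since the intervals contain $0$, these arcs have nonnegative cost. So some optimal circulation is a combination of simple cycles that each contain an arc of finite capacity. Its load on any arc is at most the sum $\Sigma$ of the finite capacities. Replace $\infty$ by $\Sigma+1$. This circulation stays optimal and saturates no modified arc, so optimal potentials of the new instance are optimal for the old one. Scale the data to integers and apply Theorem \ref{thm:flow}.
\end{proof}

\subsection{A model for the potential function}\label{sec:model}

Fix a point $p=(u,v)$, and write $B=B(u,v)$ and $\phi(x)=e^x-1-x$. Consider a step $z=(\xi,\zeta)\in\R^n\times\R^n$ and one extra variable $t_b$ for each rectangle. For the arcs of $\mathcal N$, define
\begin{align*}
e=(i,b):&\qquad\omega_e:=\textstyle\sum_{j\in J_b}B_{i,j},\qquad\Delta_e:=\xi_i-t_b,\\
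e=(b,j):&\qquad\omega_e:=\textstyle\sum_{i\in I_b}B_{i,j},\qquad\Delta_e:=\zeta_j+t_b .
\end{align*}
Each $\Delta_e$ is a difference of the vertex potentials $-\xi_i$, $-t_b$ and $\zeta_j$. Our model is
\[
\Phi(z,t):=\langle\nabla\psi(p),z\rangle+\sum_e\omega_e\,\phi(\Delta_e).
\]

\begin{lemma}\label{lem:model}
For all $z$ and $t$,
\[
\min_{t'}\Phi(z,t')\le\psi(p+z)-\psi(p)\qquad\text{and}\qquad\psi(p+z/2)-\psi(p)\le\tfrac12\Phi(z,t).
\]
The minimizing $t'$ satisfies $\|t'\|_\infty\le\|z\|_\infty$. At this minimizer, each arc $e$ at rectangle $b$ satisfies $\omega_ee^{\Delta_e}\le\sqrt{F_bF_b'}$, where $F_b$ and $F_b'$ are the masses of $B(p)$ and $B(p+z)$ on that rectangle.
\end{lemma}
\begin{proof}
We have $\psi(p+z)-\psi(p)=\langle\nabla\psi(p),z\rangle+\sum_{i,j}B_{i,j}\phi(\xi_i+\zeta_j)$. On rectangle $b$ the kernel is constant, so $B/F_b$ is a product distribution there. Take expectations under it, and put
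\[
Q_1=\mathbb E\,e^{\xi_i},\qquad Q_2=\mathbb E\,e^{\zeta_j},\qquad Q=Q_1Q_2,\qquad \mu=\mathbb E\,\xi_i+\mathbb E\,\zeta_j .
\]
The rectangle contributes $F_b(Q-1-\mu)$ to the sum above. It contributes $F_b(e^{-t_b}Q_1+e^{t_b}Q_2-2-\mu)$ to the sum in $\Phi$. The second expression is least at $t_b=\frac12\ln(Q_1/Q_2)$, where it equals $F_b(2\sqrt Q-2-\mu)$.

The first inequality now follows from $2\sqrt Q-2\le Q-1$. For the second, Jensen's inequality gives $\mathbb E\,e^{\xi_i/2}\cdot\mathbb E\,e^{\zeta_j/2}\le\sqrt Q$. So for the step $z/2$, the rectangle contributes at most $F_b(\sqrt Q-1-\mu/2)$, which is half of the minimum just computed.

The formula for $t_b$ gives $|t_b|\le\|z\|_\infty$. At this value, the numbers $\omega_ee^{\Delta_e}$ sum to $F_b\sqrt Q=\sqrt{F_bF'_b}$ over the arcs into $b$, and also over the arcs out of $b$.
\end{proof}

\subsection{Work and depth of the scaling}\label{sec:conv}

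\begin{proof}[Proof of Theorem \ref{thm:sinkhorn}]
{\bf A bounded domain.} We have $|C_{i,j}|/\gamma\le M^2$. Shift a minimizer $p^*=(u^*,v^*)$ so that $\max_jv^*_j=0$. The row equations give $\|u^*\|_\infty\le M^2+\ln(nM)$. The column equations then give $\|v^*\|_\infty\le2M^2+2\ln(nM)$. Let $R$ be the least power of two above the last bound. We work in the box $\mathcal B=[-R,R]^{2n}$, which contains $p^*$.

Write $\wt\psi=\psi-\psi(p^*)$. We start from $u=-R\one_n$ and $v=0$, where $B$ has total mass at most $1$ and $\psi\le R+1$. On $\mathcal B$, the value of $\psi$ is at least the total mass minus $2R$. So initially $\wt\psi\le3R+1$. Moreover, at any point of $\mathcal B$ with $\wt\psi\le4R$, the total mass is at most $8R$, and hence every $\omega_e\le8R$. All our iterates will be such points.

{\bf A piecewise linear model.} Let $m$ be the number of arcs of $\mathcal N$. Let $\delta$ be the largest power of two with $\delta\le\epsilon^2/(2400\,mR)$. We approximate $q_e=\omega_e\phi$ by a function $\wt q_e$ with $\wt q_e(0)=0$ and breakpoints $0,\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm2R$.

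On each piece, use the slope of $q_e$ at the endpoint farther from $0$. Round it away from zero to a multiple of $\delta$, with error at most $2\delta$. Take running maxima of the absolute slopes, moving outward, so that $\wt q_e$ is convex. On each side, make $\wt q_e$ infinite beyond $2R$, and also beyond the inner endpoint of the first piece whose absolute slope exceeds $9R$.

By construction $\wt q_e\ge q_e$. Outside $[-\delta,\delta]$, the absolute slope at a point $x$ is at most $|q_e'(2x)|+2\delta$. Inside, it is at most $16R\delta+2\delta$. If $|x|\le4R$ and $|q_e'(x)|\le8R$, these bounds show that $\wt q_e(x/2)$ is finite. Integrating them gives
\begin{align}\label{eq:pl}
\wt q_e(x/2)\le\tfrac12q_e(x)+8R\delta .
\end{align}

These functions can be computed fast. Each $\ln\omega_e$ is an explicit term plus a log-sum-exp over one side of a rectangle, which we evaluate after subtracting the maximum. From it we compute each slope to additive error $\delta/2$, or recognize that it exceeds $9R$. In the same way we compute a dyadic vector $\wt g$ with $\|\wt g-\nabla\psi(p)\|_\infty\le\delta$.

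{\bf One step.} We minimize
\[
\wt\Phi(z,t):=\langle\wt g,z\rangle+\sum_e\wt q_e(\Delta_e)\qquad\text{subject to }p+z\in\mathcal B .
\]
The linear term and the box are functions of potential differences with one extra vertex, which raises the width by one. So Lemma \ref{lem:pl} gives a minimizer $(z,t)$. We move to $p+z/2$, which lies in $\mathcal B$.

Let $z^*=p^*-p$, and let $t^*$ minimize $\Phi(z^*,\cdot)$. By Lemma \ref{lem:model}, the corresponding differences satisfy $|\Delta^*_e|\le4R$ and $\omega_ee^{\Delta_e^*}\le\sqrt{8R}$. So $|q_e'(\Delta_e^*)|\le8R$, and Eq.~\eqref{eq:pl} applies to them. The point $(z^*/2,t^*/2)$ is feasible, and every feasible step has $\ell_1$ norm at most $4nR$. Therefore
\begin{align*}
\Phi(z,t)
&\le\wt\Phi(z^*/2,t^*/2)+4nR\delta\\
&\le\tfrac12\Phi(z^*,t^*)+8mR\delta+8nR\delta\\
&\le-\tfrac12\wt\psi(p)+12mR\delta .
\end{align*}
The first step uses $q_e\le\wt q_e$ and the optimality of $(z,t)$. The second uses Eq.~\eqref{eq:pl}. The third uses Lemma \ref{lem:model} and $m\ge2n$. The second inequality of Lemma \ref{lem:model} now gives
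\[
\wt\psi(p+z/2)\le\tfrac34\wt\psi(p)+\epsilon^2/400 .
\]
After $k$ steps we have $\wt\psi\le(3/4)^k(3R+1)+\epsilon^2/100$, which is always at most $4R$. After $O(L)$ steps we have $\wt\psi\le\epsilon^2/36$. Each step adds one bit to the iterate, so all endpoints passed to Lemma \ref{lem:pl} have $O(L)$ bits.

{\bf Marginals.} Let $r'=B\one_n$ at the final point. Minimizing exactly over $u$ would lower $\psi$ by
\[
\sum_i\Big(r_i'-r_i+r_i\ln\frac{r_i}{r_i'}\Big)\ge\sum_i\big(\sqrt{r_i'}-\sqrt{r_i}\big)^2,
\]
where we used $\ln x\le x-1$ with $x=\sqrt{r_i'/r_i}$. This decrease is at most $\wt\psi$, so $\|\sqrt{r'}-\sqrt r\|_2\le\epsilon/6$. By the Cauchy--Schwarz inequality,
\[
\|r'-r\|_1\le\|\sqrt{r'}-\sqrt r\|_2\,\|\sqrt{r'}+\sqrt r\|_2\le\frac\epsilon6\Big(2+\frac\epsilon6\Big)\le\frac\epsilon2 .
\]
The same argument applies to the columns.
\end{proof}

\end{document}
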